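\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[letterpaper,textheight=9in,textwidth=6in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\alg}{\mathbb{A}}
\newcommand{\avg}{\mathsf{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\pl}{P\L{}}
\DeclareMathOperator{\dist}{dist}
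\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{Joint global and local guarantees through a desingularization:\\
possible for tree tensor formats, impossible with loops or CP rank three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimization over a singular set is often carried out through a smooth parameterization.
For bounded-rank matrices, Rebjock and Boumal showed that a desingularization is proper and preserves the Polyak--\L ojasiewicz (\pl{}) condition, even when the rank is overestimated.
This yields global convergence together with fast local rates.
We ask which sets admit such a parameterization.

One property of the fibers, cleanliness, decides the matter.
A clean desingularization preserves \pl{}, and for generic least-squares problems all its second-order critical points are \pl{} minimizers that lie over true local minimizers.
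Without cleanliness, gradient descent has no uniform local rate better than $1/k^2$.
We construct a clean desingularization of every set that is locally a cone, and we give an obstruction that rules out all proper parameterizations at once.
This settles the question for the standard tensor formats with large enough modes.
A tensor network with uniform bond dimension admits a clean desingularization if and only if its graph has no cycle.
For tensors of order at least three and border rank at most $r$, one exists if and only if $r \le 2$.
The obstruction also applies to two-layer networks with smooth nonquadratic activations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\calX$ be a closed subset of a Euclidean space $\calE$, and let $f \colon \calE \to \R$ be smooth.
We consider the problem
\begin{equation}\label{eq:P}\tag{P}
  \min_{x \in \calE} f(x) \qquad \text{subject to} \qquad x \in \calX.
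\end{equation}
The sets we have in mind consist of matrices or tensors of bounded rank.
They are singular where the rank drops, and that is where the solution lies if the rank bound is too generous.

A common approach is to pick a manifold $\calM$ and a smooth map $\varphi \colon \calM \to \calE$ with image $\calX$, and to minimize $g = f \circ \varphi$ on $\calM$.
Two properties of $\varphi$ are then desirable.
\begin{enumerate}
\item It should be proper.\\
  Then $g$ has compact sublevel sets whenever~\eqref{eq:P} does, which is the basis of global convergence analyses.
\item It should preserve the Polyak--\L ojasiewicz (\pl{}) condition.\\
  By this we mean that if $f$ grows quadratically on $\calX$ away from a minimizer $x$, then $g$ satisfies \pl{} around every point of $\varphi^{-1}(x)$.
  This is the basis of fast local rates.
\end{enumerate}
For matrices of rank at most $r$, the factorization $(L,R) \mapsto LR^\top$ has neither property.
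\citet{RB-desing} showed that the desingularization of \citet{KO} has both.
So, for matrices, the slowdown caused by overestimating the rank can be removed by a change of parameterization.

It is natural to hope that this is a general principle.
Every algebraic variety has a resolution of singularities~\citep{Hironaka}, and we are even free to take $\calM$ of much larger dimension than $\calX$.
We show that the principle does extend to a large class of sets, which includes all tree tensor formats.
We also show that it fails for tensor networks with loops and for the canonical polyadic (CP) format.
For those, \emph{no} smooth parameterization has both properties: the slowdown is a feature of the set itself.

The reason for the failure can be seen on a rank-one tensor $T_0$.
Split it into three rank-one terms whose factors are at distance $t$ from the original ones, and are centered around them.
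The resulting tensor $T_t$ is within $O(t^2)$ of $T_0$.
If a parameterization had both properties, the midpoint of $T_0$ and $T_t$ would be within $O(\|T_t - T_0\|^2) = O(t^4)$ of the tensors of rank three.
But the second and third moments of three points are tied by an associativity law, and this keeps the midpoint at a distance of order $t^3$.

\subsection{Contributions}

We call $\varphi$ \emph{clean} if its fibers are submanifolds whose tangent spaces are the kernels of $\D\varphi$.
\begin{itemize}
\item In Section~\ref{sec:geometry} we study which sets have clean parameterizations.
  Lemma~\ref{lem:secant} gives a necessary condition that involves only the set.
  Theorem~\ref{th:conical} constructs a clean desingularization of every locally conical set.
\item In Section~\ref{sec:guarantees} we show that cleanliness governs both guarantees.
  \begin{itemize}
  \item Theorem~\ref{th:local} is a dichotomy.
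    Either $\varphi$ is clean and preserves \pl{}, or gradient descent has no uniform local rate better than $1/k^2$, already for a squared distance.
  \item Theorem~\ref{th:global} shows that the local property implies a global one.
    For every planted solution, singular or not, and for generic measurements, each second-order critical point of $g$ is a \pl{} minimizer over a local minimizer of~\eqref{eq:P}.
    No assumption on the limit point is needed.
  \end{itemize}
\item In Section~\ref{sec:tensors} we prove our main result, Theorem~\ref{th:main}, which is the classification in Table~\ref{tab:summary}.
  Corollary~\ref{cor:networks} extends the negative part to two-layer neural networks.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{l|l}
  Feasible set & A clean desingularization exists iff\\ \hline
  Chosen flattenings have rank $\le r$ (with $r \ge 3$) & no two of them cross\\
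  Tensor network with bond dimension $\chi \ge 2$ & the graph has no cycle\\
  Order $d$ and border rank $\le r$ & $d = 2$ or $r \le 2$
\end{tabular}
\caption{Summary of Theorem~\ref{th:main}, for modes of large enough dimension.
The Tucker, tensor train and hierarchical formats are on the positive side.
Tensor rings and two-dimensional lattices (PEPS) are on the negative side.}\label{tab:summary}
\end{table}

\subsection{Related work}

\paragraph{Desingularizations.}
Our starting point is the work of \citet{RB-desing} on matrices.
\citet{GPY} desingularize the Tucker and tensor train varieties for use in optimization.
Our manifold for tree formats is of the same classical type~\citep{Weyman}; what we add for it is cleanliness and the resulting guarantees.
Resolving a space by blowing up its strata in order of dimension is also classical: see for example \citet{AFT} for a version with corners.

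\paragraph{Global convergence guarantees.}
\citet{LKB-finding,LKB-effect} study when second-order critical points of $g$ map to stationary points of~\eqref{eq:P} for \emph{all} costs.
This holds for the usual matrix parameterizations and fails for the usual tensor ones.
Theorem~\ref{th:global} avoids that failure by considering generic measurements.
Genericity arguments are common in optimization~\citep{DIL}.
Here the perturbation must pass through a singular map, and it must leave the singular solution in place.

\paragraph{Local convergence guarantees.}
For $\mathrm{C}^2$ functions, \pl{} is equivalent to quadratic growth and to the Morse--Bott property~\citep{RB-fast}.
For a system of equations, \citet{BI} showed that a linear error bound makes the solution set a manifold.
The equivalence of cleanliness with \pl{} is essentially contained in these works, and Lemma~\ref{lem:gap} is a quantitative form of it.

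Slowdowns due to overparameterization are known for \emph{specific} parameterizations, in matrix sensing~\citep{XDD} and in neural networks~\citep{SYS,XuDu}.
\citet{JO} and \citet{Ding} determine growth exponents of specific factorizations.
Remedies include other parameterizations~\citep{WZLH}, fixed-rank Riemannian methods~\citep{LuoZhang}, preconditioning~\citep{ZFZ} and long adaptive steps~\citep{DDJ}.
We know of no earlier lower bound on local rates that covers all proper smooth parameterizations of a tensor format.
Ours does not restrict the last three remedies, which do not satisfy condition~\eqref{eq:decrease} below in a fixed smooth metric.

\paragraph{Geometry of tensor formats.}
The CP format and networks with loops can fail to be closed~\citep{dSL,LQY}.
Our obstruction is different, as it persists after taking closures.
For three modes, it uses the fact that associativity passes to limits of tensors.
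That idea descends from the equations of \citet{Strassen} and appears in~\citep{BL,LM}.
For border rank two we use the coordinates of \citet{MOZ}.

\subsection{Conventions}

Smooth means $\mathrm{C}^\infty$.
Manifolds are second countable and have no boundary; their components may have different dimensions.
The manifold $\calM$ carries an arbitrary Riemannian metric.

A \emph{parameterization} of $\calX$ is a smooth map $\varphi \colon \calM \to \calE$ with image $\calX$.
It is \emph{open at $y$} if it maps neighborhoods of $y$ to neighborhoods of $\varphi(y)$ in $\calX$.
A \emph{desingularization} is a proper parameterization that is open at almost every point.
Our positive results produce desingularizations.
Our negative results apply to all proper parameterizations.

A point $x \in \calX$ is a \emph{strong minimizer} of~\eqref{eq:P} if $f(x') \ge f(x) + c\|x'-x\|^2$ for some $c>0$ and all $x' \in \calX$ near $x$.
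The function $g$ satisfies \emph{\pl{}} around a local minimizer $\bar y$ if $\|\nabla g(y)\|^2 \ge 2\mu\,(g(y) - g(\bar y))$ for some $\mu>0$ and all $y$ near $\bar y$.
A point is \emph{second-order critical} if the gradient vanishes there and the Hessian is positive semidefinite.

\section{Geometry of clean parameterizations}\label{sec:geometry}

The following definition is a case of the clean intersections of \citet{Bott}.

\begin{definition}
  A smooth map $\varphi \colon \calM \to \calE$ is \emph{clean at $\bar y$} if the fiber through $\bar y$ is a submanifold near $\bar y$, with tangent space $\ker \D\varphi(\bar y)$ at $\bar y$.
  It is \emph{clean} if this holds at every point.
\end{definition}

We work in adapted coordinates.
Let $x = \varphi(\bar y)$, and let $\Pi$ be the orthogonal projector onto the image of $\D\varphi(\bar y)$.
The map $u = \Pi(\varphi - x)$ is a submersion onto that image near $\bar y$.
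So we can complete it to a chart $(u,w)$ centered at $\bar y$, whose range is a product of balls $U \times W$.
We call this an \emph{adapted chart}.
In it,
\begin{equation}\label{eq:u-bound}
  \|u\| \le \|\varphi(u,w) - x\|.
\end{equation}
The fiber lies in $\{u=0\}$, which has the dimension of $\ker\D\varphi(\bar y)$.
Therefore,
\begin{equation}\label{eq:clean}
  \varphi \text{ is clean at } \bar y \quad\Longleftrightarrow\quad \varphi(0,w) = x \text{ for all small } w.
\end{equation}

\subsection{Growth away from a fiber}

At a clean point, \eqref{eq:u-bound} and~\eqref{eq:clean} show that $\|\varphi - x\|$ grows linearly with the distance to the fiber.
At any other point, a full order is lost.

\begin{lemma}\label{lem:gap}
  Suppose $\varphi$ is not clean at $\bar y$, and let $x = \varphi(\bar y)$.
  Then there are a constant $C$ and points $y \notin \varphi^{-1}(x)$ arbitrarily close to $\bar y$ such that
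  $\|\varphi(y) - x\| \le C \dist(y, \varphi^{-1}(x))^2$.
\end{lemma}
\begin{proof}
  In an adapted chart, let $\psi(w) = \varphi(0,w) - x$.
  Then $\psi(0) = 0$, $\D\psi(0) = 0$, and $\|\D^2\psi\| \le 2c$ near $0$ for some $c > 0$.
  Let $\Delta(w)$ be the distance from $w$ to the zero set of $\psi$.
  For small $w$, it is comparable to the distance from $(0,w)$ to the fiber.
  If there are arbitrarily small $w \neq 0$ with $\Delta(w) \ge \|w\|/20$, we are done, because they satisfy $\|\psi(w)\| \le c\|w\|^2 \le 400c\,\Delta(w)^2$.

  Otherwise, $\Delta(w) \le \|w\|/20$ on a closed ball $B$ around $0$.
  By~\eqref{eq:clean} there are arbitrarily small $w_0$ with $\Delta(w_0)>0$.
  Let $w_1$ maximize $\Delta(w) - \|w - w_0\|/10$ on $B$, and let $\delta = \Delta(w_1)$.
  Comparing with $w_0$ gives $\delta>0$ and $\|w_1 - w_0\| \le 10\delta \le \|w_1\|/2$, so $\|w_1\| \le 2\|w_0\|$.
  Maximality also gives $\Delta(w) \le \delta + \|w - w_1\|/10$ on $B$.

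  Let $\beta$ be the operator norm of $\D\psi(w_1)$, attained at a unit vector $e$.
  The map $\psi$ has a zero at distance $\delta$ from $w_1$, and a zero within $1.3\delta$ of $w_1 + 3\delta e$.
  Taylor expansions at $w_1$, evaluated at these two zeros, yield
  \[
    1.7\beta\delta - 19c\delta^2 \le \|\psi(w_1)\| \le \beta\delta + c\delta^2.
  \]
  It follows that $\beta \le 29c\delta$ and $\|\psi(w_1)\| \le 30c\delta^2$.
\end{proof}

\subsection{A necessary condition}

Cleanliness forces the secants through a point to stay close to the set.

\begin{lemma}\label{lem:secant}
  Let $\varphi$ parameterize $\calX$, let $x \in \calX$, and let $K \subseteq \calM$ be compact.
  Suppose $\varphi$ is clean at every point of $K \cap \varphi^{-1}(x)$.
  Then there is a constant $C$ such that
  \begin{equation}\label{eq:secant}
    \dist\big(x + \lambda(x'-x), \calX\big) \le C\|x'-x\|^2
  \end{equation}
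  for all $\lambda \in [-1,1]$ and all $x' \in \varphi(K)$ near $x$.
  In particular, if $\varphi$ is proper and clean along $\varphi^{-1}(x)$, then~\eqref{eq:secant} holds for all $x' \in \calX$ near $x$.
\end{lemma}
\begin{proof}
  Cover $K \cap \varphi^{-1}(x)$ by finitely many adapted charts in which $\varphi(0,w) = x$ and $\D^2\varphi$ is bounded.
  By compactness, every point of $K$ whose image is close enough to $x$ lies in one of them.
  Write $x' = \varphi(u,w)$ there.
  Both $\varphi(\lambda u, w) - x$ and $\lambda(x'-x)$ equal $\lambda\,\partial_u\varphi(0,w)[u] + O(\|u\|^2)$.
  Conclude with~\eqref{eq:u-bound}.
  For the last claim, let $K$ be the preimage of a closed ball around $x$.
\end{proof}

\begin{remark}
  The choice $\lambda = -1$ detects boundaries.
  Let $\calX$ be the positive semidefinite matrices of rank at most $r$, and let $x$ have smaller rank.
  Then~\eqref{eq:secant} fails for $x' = x + tvv^\top$ with $0 \ne v \in \ker x$, so no proper parameterization is clean.
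  For tensors we use $\lambda = 1/2$.
  It detects an obstruction that remains even if signs are free and complex factors are allowed.
\end{remark}

\subsection{A sufficient condition}

By a \emph{cone} we mean a closed set $\calC \subseteq \R^N$ with $\lambda\calC \subseteq \calC$ for all real $\lambda$, of either sign.

\begin{definition}
  A closed subset $\calX$ of a manifold is \emph{locally conical} if each $x \in \calX$ is the center of a smooth chart of that manifold in which $\calX$ coincides with a cone.
\end{definition}

Submanifolds and sets of sparse vectors are locally conical.
So are the matrices of bounded rank, be they rectangular, symmetric or skew-symmetric: use a Schur complement as part of the chart.

\begin{theorem}\label{th:conical}
  Every locally conical subset of $\calE$ has a clean desingularization.
\end{theorem}
\begin{proof}
  We argue for a locally conical subset $\calX$ of any manifold of dimension $N$.

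  \emph{Local structure.}
  The cone $\calC$ in a chart at $x$ is a linear image of the tangent cone to $\calX$ at $x$.
  Let $\Lambda$ be the largest linear subspace with $\calC + \Lambda = \calC$, and write $\calC = \Lambda \times \calC'$.
  The dimension of $\Lambda$ does not depend on the chart; call it the \emph{index} of $x$.
  The set $\calX$ is a submanifold near $x$ exactly if $\calC' = \{0\}$.
  Otherwise, call $x$ singular.

  Where the first coordinate of the second factor is nonzero, we can use coordinates $(a,t,v)$ defined by
  \begin{equation}\label{eq:blowup}
    (a,t,v) \mapsto \big(a,\, t\cdot(1,v)\big), \qquad a \in \Lambda,\ t \in \R.
  \end{equation}
  In these, $\calX$ is an open piece of $\Lambda \times \R \times \calY$, where $\calY = \{v : (1,v) \in \calC'\}$.
  The other coordinates of the second factor are treated in the same way.
  Thus the points of $\calX$ in the chart have the index of $x$ if they lie on $\Lambda \times \{0\}$, and a larger index otherwise.

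  The set $\calY$ is locally conical too.
  Indeed, let $v \in \calY$ and $j = \dim\Lambda + 1$.
  The germ of $\R^j \times \calY$ at $(0,v)$ is diffeomorphic to a germ of $\calX$.
  So some chart $\Phi$ with identity differential maps it to its tangent cone $\R^j \times \mathrm{T}_v\calY$.
  The second component of $\Phi(0,\cdot)$ is then a chart that maps $\calY$ to the cone $\mathrm{T}_v\calY$.

  \emph{Construction.}
  We perform steps $k = 0, \dots, N$.
  Before step $k$, all singular points have index at least $k$.
  By the local structure, the singular points of index $k$ form a closed submanifold $S$, possibly empty.
  Blow up the ambient manifold along $S$: that is, replace $S$ with the projectivization of its normal bundle.
  The blow-down map is proper, it is a diffeomorphism away from $S$, and near $S$ it is given in charts by~\eqref{eq:blowup}, with $t=0$ now allowed.

  Replace $\calX$ with the closure of the preimage of $\calX \setminus S$.
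  In the charts~\eqref{eq:blowup}, the new set is $\Lambda \times \R \times \calY$.
  It maps onto $\calX$ because $\calC' \ne \{0\}$.
  Its germs at $t=0$ are translates of its germs at $t \ne 0$.
  So it is locally conical, and its singular points have index at least $k+1$.

  At the end we have a closed submanifold $\calM$ and a proper smooth surjection $\varphi \colon \calM \to \calX$.
  The construction involves no choices.
  It commutes with diffeomorphisms, with restriction to open sets, and with products by $\R^j$ (which shift all indices by $j$).

  \emph{Cleanliness.}
  Over nonsingular points, $\varphi$ is a diffeomorphism.
  Over a conical chart at a singular point $x$, the first nontrivial step blows up $\Lambda \times \{0\}$.
  The later steps act on the factor $\calY$ only, and produce a map $\psi \colon \calM_\calY \to \calY$.
  Hence, near any point of $\varphi^{-1}(x)$,
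  \[
    \varphi(a,t,z) = \big(a,\, t \cdot (1,\psi(z))\big), \qquad z \in \calM_\calY.
  \]
  The fiber is $\{a=0,\ t=0\}$, and along it the kernel of $\D\varphi$ is $\{\dot a = 0,\ \dot t = 0\}$.
  So $\varphi$ is clean.
  The same formula and induction on $N$ show that the preimage of the singular points has measure zero.
  Everywhere else, $\varphi$ is open.
\end{proof}

\section{Convergence guarantees}\label{sec:guarantees}

We now relate cleanliness to the behavior of algorithms on $g = f \circ \varphi$.
A method has \emph{sufficient decrease} on a set $\mathcal{U}$ of initial points if, for some $a>0$ and all $y_0 \in \mathcal{U}$, its iterates satisfy
\begin{equation}\label{eq:decrease}
  g(y_k) - g(y_{k+1}) \ge a \dist(y_k, y_{k+1})^2 \qquad \text{for all } k.
\end{equation}
On compact sublevel sets, this covers gradient descent with a small constant step or with Armijo backtracking from a fixed initial step.
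It also covers the proximal point method.

\begin{theorem}[Local convergence]\label{th:local}
  Let $\varphi$ parameterize $\calX$, and let $x = \varphi(\bar y)$.
  \begin{enumerate}[label=(\alph*)]
  \item Suppose $\varphi$ is clean at $\bar y$.
    If $f$ is $\mathrm{C}^2$ and $x$ is a strong minimizer of~\eqref{eq:P}, then $g$ satisfies \pl{} around $\bar y$.
  \item Suppose $\varphi$ is not clean at $\bar y$, and let $f = \frac12\|\cdot - x\|^2$.
    Then $g$ does not satisfy \pl{} around $\bar y$.
    Moreover, every method with sufficient decrease on a neighborhood $\mathcal{U}$ of $\bar y$ has
    \[
      \limsup_{k \to \infty}\; k^2 \sup_{y_0 \in \mathcal{U}} g(y_k) > 0.
    \]
  \end{enumerate}
\end{theorem}

Thus $\varphi$ preserves \pl{} if and only if it is clean.
The next theorem shows that the same property controls the rest of the landscape.
We state it for least squares; Proposition~\ref{prop:generic} treats other families of costs.

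\begin{theorem}[Global convergence]\label{th:global}
  Let $\varphi$ be a clean desingularization of a semialgebraic set $\calX$.
  Fix any $x^* \in \calX$ and any $m > \dim\calX$.
  For almost every linear map $A \colon \calE \to \R^m$, the cost $f(x) = \frac12\|A(x - x^*)\|^2$ has the following properties.
  \begin{enumerate}[label=(\alph*)]
  \item The sublevel sets of $g$ are compact.
  \item Every second-order critical point of $g$ is a local minimizer around which \pl{} holds, and its image is a local minimizer of~\eqref{eq:P}.
  \end{enumerate}
\end{theorem}

Known results turn this into guarantees for algorithms.
By (a), descent methods have accumulation points.
If one of them is second-order critical, then (b) provides the hypothesis of the local theory under \pl{}.
That theory gives convergence with a linear rate for gradient descent, a quadratic rate for cubic regularization, and a superlinear rate for trust regions~\citep{RB-fast,RB-tcg}.
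All other critical points are strict saddles, which gradient descent avoids from almost every initial point under standard conditions: see~\citep{MB} and the references there.

\subsection{Local convergence}

\begin{proof}[Proof of Theorem~\ref{th:local}]
  (a) In an adapted chart, \eqref{eq:u-bound} and~\eqref{eq:clean} give $g(0,w) = f(x)$ and $g(u,w) \ge f(x) + c\|u\|^2$.
  Hence $\partial_u g(0,\cdot) = 0$ and $\partial_u^2 g(\bar y) \succ 0$.
  Near $\bar y$, the functions $g(\cdot,w)$ are therefore uniformly strongly convex, and all have minimal value $f(x)$.
  This gives $\|\partial_u g\|^2 \ge 2\mu(g - f(x))$ for some $\mu>0$, and hence \pl{}.

  (b) Let $F = \varphi^{-1}(x)$.
  Lemma~\ref{lem:gap} provides a constant $C$ and points $y_0 \to \bar y$ with $\delta = \dist(y_0,F) > 0$ and $g(y_0) \le C\delta^4$.
  This rules out \pl{}, because \pl{} implies quadratic growth away from the set of minimizers~\citep{RB-fast}.

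  For contradiction, assume $\sup_{y_0 \in \mathcal{U}} g(y_k) = o(k^{-2})$.
  By~\eqref{eq:decrease} and the Cauchy--Schwarz inequality,
  \begin{equation}\label{eq:length}
    \sum_{i=j}^{j+k-1} \dist(y_i, y_{i+1}) \le \sqrt{k\, g(y_j)/a} \qquad \text{for all } j, k.
  \end{equation}
  Apply this to the blocks of steps that start at $k, 2k, 4k, \dots$.
  The total length of the steps from $k$ onward is then $o(k^{-1/2})$, uniformly in $y_0$.
  Now start from one of the points above and let $k = \lfloor a/(4C\delta^2) \rfloor$.
  By~\eqref{eq:length}, the first $k$ steps have total length at most $\delta/2$.
  The others have total length $o(\delta)$.
  So, for $y_0$ close enough to $\bar y$, the iterates stay in a compact ball and converge to a point at distance less than $\delta$ from $y_0$.
  That point is in $F$ because $g(y_k) \to 0$.
  This contradicts the definition of $\delta$.
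\end{proof}

\subsection{Global convergence}

A second-order critical point may be spurious when the image of $\D\varphi$ turns along the fiber through it.
We show that for generic costs, every critical point where this happens is a strict saddle.

\begin{proposition}\label{prop:generic}
  Let $\varphi$ be a clean desingularization of $\calX$.
  Let $f_\theta(x)$ be smooth in $(x,\theta) \in \calE \times \R^p$, and let $g_\theta = f_\theta \circ \varphi$.
  The following holds for almost every $\theta$.
  If $y$ is second-order critical for $g_\theta$ and $\partial_\theta \nabla f_\theta(\varphi(y)) \colon \R^p \to \calE$ is surjective, then $y$ is a local minimizer around which \pl{} holds, and $\varphi(y)$ is a local minimizer of $f_\theta$ on $\calX$.
\end{proposition}
\begin{proof}
  For each $\rho$, the points where $\D\varphi$ has rank $\rho$ are covered by countably many adapted charts centered at such points.
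  So it is enough to fix one such chart $U \times W$, with $\dim U = \rho$, and to treat the points $y = (\bar u, \bar w)$ in it where $\D\varphi$ has rank $\rho$.
  The fiber through $y$ lies in $\{u = \bar u\}$.
  By cleanliness, $\varphi(\bar u,\cdot)$ is constant on a neighborhood $W'$ of $\bar w$.

  \emph{Transversality.}
  Define
  \[
    h(u,w,\theta) = \partial_u g_\theta(u,w) = \partial_u\varphi(u,w)^\top \nabla f_\theta(\varphi(u,w)) \in \R^\rho.
  \]
  We restrict $h$ to the open set where $\partial_\theta\nabla f_\theta$ is surjective.
  Since $\partial_u\varphi$ is injective throughout the chart, $\partial_\theta h$ is surjective.

  Consider the following countable list of submanifolds $H \subseteq U$.
  It contains $U$ itself.
  For each pair of rational points $w', w'' \in W$ and each coordinate of the map $\varphi(\cdot,w') - \varphi(\cdot,w'')$, it also contains the hypersurface where that coordinate vanishes with nonzero gradient.
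  By parametric transversality~\citep[Thm.~6.35]{Lee}, for almost every $\theta$, zero is a regular value of the restriction of $h(\cdot,\cdot,\theta)$ to each $H \times W$.

  \emph{The point $y$ is a \pl{} minimizer.}
  Fix such a $\theta$, and let $y$ be as in the statement.
  We have $\partial_w^2 g_\theta(y) = 0$ and the Hessian is positive semidefinite, so its mixed block $\partial_w h(y,\theta)$ vanishes.
  Regularity for $H = U$ then gives $\partial_u^2 g_\theta(y) \succ 0$.
  Regularity also shows that $\bar u$ lies on no hypersurface $H$ of the list, since the restriction of $h$ to $H \times W$ would have rank at most $\rho - 1$ at $y$.

  For rational $w', w'' \in W'$, the map $\varphi(\cdot,w') - \varphi(\cdot,w'')$ vanishes at $\bar u$.
  By the previous sentence, so does its differential.
  Thus $\partial_u\varphi(\bar u,\cdot)$ is constant on $W'$, and $\partial_u g_\theta(\bar u,\cdot) = 0$ on $W'$.
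  As in the proof of Theorem~\ref{th:local}(a), \pl{} holds around $y$, and all points $(\bar u, w)$ near $y$ are local minimizers.

  \emph{Its image is a local minimizer.}
  By Fubini's theorem, there are a dense sequence $w_j \in W$ and null sets $N_j \subseteq U$ such that $\varphi$ is open at $(u,w_j)$ for all $u \notin N_j$.
  Because $\partial_\theta h$ is surjective, $\Gamma_j = \{(u,\theta) : h(u,w_j,\theta) = 0\}$ is a manifold of dimension $p$, and its projection to $U$ is a submersion.
  The part of $\Gamma_j$ above $N_j$ is therefore null, and so is its projection to $\R^p$.
  Exclude these values of $\theta$ as well.
  Then, for $w_j$ near $\bar w$, the map $\varphi$ is open at the local minimizer $(\bar u, w_j)$.
  Hence $\varphi(\bar u,w_j) = \varphi(y)$ is a local minimizer on $\calX$.
\end{proof}

For example, the surjectivity condition holds everywhere for the tilts $f(x) + \langle \theta, x\rangle$ of any smooth cost.

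\begin{proof}[Proof of Theorem~\ref{th:global}]
  We use standard facts on semialgebraic dimension~\citep[Ch.~2]{BCR}.
  Let $\Sigma$ be the closure of the set of directions $(x-x^*)/\|x-x^*\|$ with $x \in \calX \setminus \{x^*\}$.
  It is compact and semialgebraic, with $\dim\Sigma \le \dim\calX < m$.
  For each $v \in \Sigma$, the equation $Av = 0$ has codimension $m$ in $A$.
  So the kernel of almost every $A$ misses $\Sigma$, and then
  \[
    \|A(x-x^*)\| \ge c\|x-x^*\| \qquad \text{for some $c>0$ and all } x \in \calX.
  \]
  Since $\varphi$ is proper, this gives (a).
  It also shows that $x^*$ is a strong minimizer, so Theorem~\ref{th:local}(a) gives (b) on $\varphi^{-1}(x^*)$.

  At any other $x \in \calX$, let $z = x - x^*$ and $b = Az \neq 0$.
  The derivative of $\nabla f(x) = A^\top Az$ in the direction $\dot A = bv^\top$ is $(\|b\|^2 I + A^\top b z^\top)v$.
  The eigenvalues of this matrix lie in $\{\|b\|^2, 2\|b\|^2\}$, so it is invertible.
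  Proposition~\ref{prop:generic} with $\theta = A$ gives (b) on $\varphi^{-1}(x)$.
\end{proof}

\section{Low-rank tensor formats}\label{sec:tensors}

Let $\calE = V_1 \otimes \dots \otimes V_d$ with $V_i = \R^{n_i}$ and $d \ge 2$.
We also view tensors as multilinear forms.
A bipartition $I | I^c$ of the modes flattens a tensor into a matrix.
Two bipartitions $I|I^c$ and $J|J^c$ \emph{cross} if all four intersections of their parts are nonempty.

Given a simple graph on $\{1,\dots,d\}$, a \emph{tensor network} with bond dimension $\chi$ has an array at each vertex $i$.
That array has one free index of size $n_i$, and one index of size $\chi$ for each incident edge.
Contracting the arrays along the edges produces a tensor in $\calE$.

A tensor has \emph{border rank} at most $r$ if it is a limit of sums of $r$ complex rank-one tensors.

\begin{theorem}[Classification]\label{th:main}
  In each case below, $\calX$ has a clean desingularization if and only if the stated condition holds.
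  \begin{enumerate}[label=(\alph*)]
  \item Let $r \ge 3$ and $n_i \ge r$.
    Let $\calX$ be the set of tensors whose flattenings along a given family of bipartitions have rank at most $r$.
    Condition: no two of the bipartitions cross.
  \item Let $\chi \ge 2$ and $n_i \ge \chi^{\deg i}$.
    Let $\calX$ be the Euclidean or the Zariski closure of the tensor networks on a given graph.
    Condition: the graph has no cycle.
  \item Let $n_i \ge r \ge 1$.
    Let $\calX$ be the set of real tensors of border rank at most $r$.
    Condition: $d=2$ or $r \le 2$.
  \end{enumerate}
  When the condition fails, there is a tensor $T_0 \in \calX$ such that every proper parameterization of $\calX$ fails to be clean at some point above $T_0$.
  In case (c), we can take for $T_0$ any sum of $s$ rank-one tensors with $1 \le s \le r-2$ whose factors are linearly independent in each mode.
\end{theorem}

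So when the condition holds, the guarantees of Theorems~\ref{th:local}(a) and~\ref{th:global} are available.
When it fails, the lower bound of Theorem~\ref{th:local}(b) applies to $f = \frac12\|\cdot - T_0\|^2$, whatever the proper parameterization and the metric.
We prove the positive statements first.

\subsection{Tree formats}

Let $V_I = \bigotimes_{i \in I} V_i$, and let $\col_I(T) \subseteq V_I$ be the column space of the flattening of $T$ along $I|I^c$.
Here the rank bounds and the dimensions are arbitrary.

\begin{proposition}\label{prop:tree}
  For any family of pairwise noncrossing bipartitions and any bounds $r_I \ge 1$, the set $\calX = \{T : \dim\col_I(T) \le r_I \text{ for all } I|I^c \text{ in the family}\}$ has a clean desingularization.
\end{proposition}
\begin{proof}
  Represent each bipartition by the part that does not contain $d$.
  This gives a family $\calL$ of sets, any two of which are nested or disjoint.
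  For $I \in \calL$, or $I = [d] = \{1,\dots,d\}$, the \emph{children} of $I$ are the maximal members of $\calL$ strictly contained in $I$.
  Given subspaces $U_J \subseteq V_J$ of dimension $r_J$ for the children, let
  \[
    W_I = \Big(\bigotimes_{J \text{ child of } I} U_J\Big) \otimes \Big(\bigotimes_{i \in I \text{ in no child}} V_i\Big) \subseteq V_I, \qquad N_I = \dim W_I.
  \]
  If $\col_J(T) \subseteq U_J$ for all children $J$, then $\col_I(T) \subseteq W_I$.
  So, going from small sets to large ones, we may replace $r_I$ with $\min(r_I,N_I)$ without changing $\calX$.
  Define
  \[
    \calM = \big\{ (T, (U_I)_{I \in \calL}) : U_I \subseteq W_I,\ \dim U_I = r_I,\ T \in W_{[d]} \big\}, \qquad \varphi(T,U) = T.
  \]
  This is a vector bundle over a tower of Grassmann bundles.
  It is a connected algebraic manifold, and $\varphi$ is proper.
  On $\calM$ we have $\col_I(T) \subseteq U_I$ for all $I \in \calL$, so $\varphi(\calM) \subseteq \calX$.

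  Let $T \in \calX$ and $s_I = \dim\col_I(T)$.
  Order $\calL$ so that children come before their parents.
  A point of $\varphi^{-1}(T)$ is obtained by choosing, in this order, any subspaces with $\col_I(T) \subseteq U_I \subseteq W_I$.
  So the fiber is a nonempty tower of Grassmann subbundles, of dimension
  \begin{equation}\label{eq:fiberdim}
    \sum_{I \in \calL} (r_I - s_I)(N_I - r_I).
  \end{equation}
  Now take a tangent vector to $\calM$ with $\dot T = 0$.
  Its components $\dot U_I$ are linear maps $U_I \to V_I/U_I$.
  Differentiating the equation which says that the columns of the flattening lie in $U_I$ shows that $\dot U_I$ vanishes on $\col_I(T)$.
  If all earlier components are zero, then $\dot U_I$ also takes values in $W_I/U_I$.
  Hence $\dim\ker\D\varphi$ is at most~\eqref{eq:fiberdim}, and $\varphi$ is clean.

  Finally, $\D\varphi$ attains its maximal rank $\rho$ almost everywhere, and $\dim\calX = \rho$.
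  Outside a closed semialgebraic subset of smaller dimension, $\calX$ is a submanifold of dimension $\rho$.
  The preimage of that subset is null.
  At all other points of rank $\rho$, the map $\varphi$ is open.
\end{proof}

Tensor networks on a forest are a special case, as is well known~\citep{Hackbusch}.
Indeed, join the components with edges of bond dimension one, and root the resulting tree at $d$.
Each edge defines a bipartition, and the networks obey the corresponding rank bounds.
Conversely, expanding a basis of each $U_I$ in the product basis of $W_I$, and $T$ in that of $W_{[d]}$, writes $T$ as a network.

\begin{remark}
  The conclusion of Theorem~\ref{th:global} does not extend to all smooth costs.
  For rank-one tensors of size $2\times2\times2$, the map above is locally $t\,(1,v_1)\otimes(1,v_2)\otimes(1,v_3)$.
  A linear cost lifts to $t v_1v_2v_3$.
  The origin is second-order critical for it, yet the zero tensor is not stationary.
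\end{remark}

\subsection{Border rank two}

For border rank two we rely on Theorem~\ref{th:conical}.
The coordinates in the next proof, and the toric description that they give, are due to \citet{MOZ}.

\begin{proposition}\label{prop:ranktwo}
  For $d \ge 3$, the set $\calX$ of real tensors of border rank at most two is locally conical.
\end{proposition}
\begin{proof}
  The set is a cone, which settles the origin.
  Index each mode starting from $0$, and let $|i|$ be the number of nonzero entries of a multi-index $i$.
  Near any other point, we may permute indices so that $T_{0\dots0} \ne 0$.
  Then $\calX$ is locally the product of a line with its slice $T_{0\dots0} = 1$.
  We describe the complex slice using changes of coordinates that are defined over $\R$.

  Let $m_{kj}$ be the entry of $T$ with index $j \ge 1$ in mode $k$ and index $0$ elsewhere.
  In each mode $k$, subtract $m_{kj}$ times slice $0$ from slice $j$.
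  This gives a tensor $y$ with $y_{0 \dots 0} = 1$, and $y_i = 0$ when $|i|=1$.
  Define $z_i$ recursively by $y_i = \sum z_{i'}y_{i''}$.
  The sum is over the splittings of the nonzero entries of $i$ into a nonempty initial segment $i'$ and a remainder $i''$.
  These substitutions are triangular, so $m$ and $(z_i)_{|i| \ge 2}$ are polynomial coordinates with polynomial inverse.

  A dense subset of the slice consists of the tensors $(1-\lambda)\bigotimes_k (1,a_k) + \lambda\bigotimes_k (1,a_k+w_k)$.
  Set $w_{k0} = 1$ and $w^i = \prod_k w_{k i_k}$.
  For these tensors, $m = a + \lambda w$ and $y_i = \mu_{|i|}w^i$, where $\mu_\ell = (1-\lambda)(-\lambda)^\ell + \lambda(1-\lambda)^\ell$.
  With $c = \lambda(1-\lambda)$ and $\gamma = 1-2\lambda$, we have
  \[
    \sum_{\ell \ge 0} \mu_\ell \xi^\ell = \Big(1 - \frac{c\xi^2}{1-\gamma\xi}\Big)^{-1},
    \qquad \text{and hence} \qquad z_i = c\gamma^{|i|-2}w^i.
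  \]
  Absorb $\gamma$ into $w$.
  The slice is then the product of the space of $m$ with the cone $\calC$ which is the closure of $\{(c' w^i)_{|i| \ge 2}\}$, where $c'$ and $w$ are free.

  It remains to examine $\calC$ where some $z_i$ is nonzero.
  There we use $z_i$ and the ratios $z_{i'}/z_i$ as coordinates.
  Let $q_{kj} = w_{kj}/w_{ki_k}$, so that $z_{i'}/z_i = \prod_k q_{ki'_k}$.
  \begin{itemize}
  \item If $|i| \ge 3$, each $q_{kj}$ with $j \ne i_k$ is itself one of the ratios.
    These are free, so $\calC$ is a smooth graph.
  \item If $|i| = 2$, say that $i_1, i_2 \ne 0$.
    The ratios include the $q_{kj}$ with $k \le 2$ and $j \notin \{0,i_k\}$.
    They also include the entries of the matrix $(1,q_{10},q_{20})^\top (q_{kj})_{k \ge 3,\, j \ge 1}$.
    Every other ratio is a product of these, because $|i'| \ge 2$.
    So $\calC$ is locally a graph over the product of a linear space with the matrices of rank at most one.
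  \end{itemize}
  In both cases, the real points form a locally conical set.
\end{proof}

\subsection{Two obstructions}

We now build curves that violate~\eqref{eq:secant}.
We use an algebra $\alg$ with unit $1$, a linear form $\tau$ with $\tau(ab) = \tau(ba)$, and a projector $\avg$ onto a subalgebra.
There are two cases.
\begin{enumerate}[label=(\Roman*)]
\item $\alg = \R^r$ with the entrywise product.
  Given $1 \le s \le r-2$ and nonzero weights $\lambda_1,\dots,\lambda_s$, the map $\avg$ replaces the last $r-s+1$ entries with their mean, and $\tau(a) = \sum_{j \le s}\lambda_j(\avg a)_j$.
\item $\alg = \R^{\chi\times\chi}$ with $\chi \ge 2$, $\tau(a) = \tr(a)/\chi$ and $\avg a = \tau(a)1$.
\end{enumerate}
In both cases the bilinear form $\tau(ab)$ is nondegenerate, $\tau\circ\avg = \tau$, and $\avg(bab') = b(\avg a)b'$ for $b,b'$ in the image of $\avg$.
There are also $p,q \in \ker\avg$ with
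\begin{equation}\label{eq:pq}
  \avg(pq) = 0, \qquad \avg(p^2)q \ne 0, \qquad \tau(p^2)\tau(q^2) \ne 0.
\end{equation}
In case (I), pad $(1,-1,0)$ and $(1,1,-2)$ with zeros in front.
(This is where we need $r \ge s+2$.)
In case (II), pad $\big[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\big]$ and $\big[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big]$ with zeros.

Let $D_t = \avg + t(\mathrm{Id} - \avg)$.
For a multilinear form $T$ on $\alg$, write $T \cdot D_t$ for its composition with $D_t$ in every argument.
For any number of arguments, define
\begin{equation}\label{eq:curve}
  T_t(a_1,\dots,a_d) = \tau\big((D_ta_1)\cdots(D_ta_d)\big), \qquad \bar T = \tfrac12(T_0 + T_1).
\end{equation}
These forms are cyclically invariant.
Setting an argument to $1$ gives the same form with one argument fewer.
The term of $T_t$ that is linear in $t$ vanishes by the properties of $\avg$.
Since $T_t = T_1\cdot D_t$ and $T_0 = T_0 \cdot D_t$, we obtain
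\begin{equation}\label{eq:midpoint}
  \|T_t - T_0\| = O(t^2) \qquad \text{and} \qquad \tfrac12(T_0 + T_t) = \bar T \cdot D_t.
\end{equation}

The symmetric form $G(a,b) = \bar T(a,b)$ equals $\tau(ab)$ on the image of $\avg$ and $\tau(ab)/2$ on its kernel.
These two spaces are orthogonal for it, so it is nondegenerate.
Define a new product on $\alg$ by $G(a*b,c) = \bar T(a,b,c)$.
Substituting in~\eqref{eq:curve} shows that $a*b = ab$ if $a$ or $b$ is in the image of $\avg$, and that
\begin{equation}\label{eq:star}
  a*b = ab - \tfrac12\avg(ab) \qquad \text{for } a,b \in \ker\avg.
\end{equation}
Both obstructions express that this product is not associative.

\begin{lemma}[Three modes]\label{lem:three}
  Let $\calY_3$ be the closure of the set of trilinear forms $\tau(\alpha(a)\beta(b)\gamma(c))$, where $\alpha,\beta,\gamma$ are linear maps of the complexification of $\alg$.
  Then $\bar T \notin \calY_3$.
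  Consequently, there is $\varepsilon>0$ such that $\dist(T\cdot D_t,\calY_3) \ge \varepsilon t^3$ for all $T$ near $\bar T$ and all $t \in (0,1]$.
\end{lemma}
\begin{proof}
  For $T$ near $\bar T$, the bilinear forms $T(1,\cdot,\cdot)$ and $T(\cdot,1,\cdot)$ are close to $G$, hence nondegenerate.
  Define operators $M_a$ by $T(a,b,c) = T(1,M_ab,c)$.
  They depend continuously on $T$.

  Suppose such a $T$ has the form $\tau(\alpha(a)\beta(b)\gamma(c))$.
  Nondegeneracy forces $\alpha,\beta,\gamma$ to be bijective and $\alpha(1)$ to be invertible.
  Then $\beta M_a\beta^{-1}$ is left multiplication by $\alpha(1)^{-1}\alpha(a)$.
  So the linear space of all $M_a$ is closed under composition.

  For $T = \bar T$ we have $M_ab = a*b$ and $M_a1 = a$.
  In particular $a \mapsto M_a$ is injective, so the space of all $M_a$ varies continuously near $\bar T$.
  If $\bar T$ were in $\calY_3$, that space would be closed under composition for $\bar T$ too.
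  Evaluating at $1$ would give $M_aM_b = M_{a*b}$, so $*$ would be associative.
  But for $a,b,c \in \ker\avg$, formula~\eqref{eq:star} yields
  \[
    (a*b)*c = abc - \tfrac12\avg(ab)c - \tfrac12\avg(abc), \qquad
    a*(b*c) = abc - \tfrac12 a\avg(bc) - \tfrac12\avg(abc).
  \]
  By~\eqref{eq:pq}, these differ for $(a,b,c) = (p,p,q)$.

  The last claim follows because $T \mapsto T\cdot D_{1/t}$ preserves $\calY_3$ and has norm $O(t^{-3})$.
\end{proof}

In case (I), $\calY_3$ is the set of complex $r\times r\times r$ tensors of border rank at most $r$.
In case (II), it is the closure of the complex networks on a triangle.

The second obstruction uses only two crossing flattenings.
It allows for an extra factor $S$, which will account for the edges outside a cycle.
Given a form $S$ on $W_1\times\dots\times W_4$ and a form $T$ on $\alg^4$, let $T\boxtimes S$ denote their product, seen as a form on the spaces $\alg\otimes W_i$.

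\begin{lemma}[Four modes]\label{lem:four}
  Assume $\avg a = \tau(a)1$, that is, case (II) or case (I) with $s = \lambda_1 = 1$.
  Let $S \ne 0$.
  Let $\calY_4$ be the set of forms on the spaces $\alg\otimes W_i$ whose flattenings $12|34$ and $23|41$ have rank at most $\dim\alg$ times the rank of the same flattening of $S$.
  Then
  \[
    t^{-4}\dist\big((\bar T\cdot D_t)\boxtimes S,\ \calY_4\big) \to \infty \qquad \text{as } t \to 0.
  \]
\end{lemma}
\begin{proof}
  Otherwise, along a sequence $t \to 0$, there are forms $Z_t \in \calY_4$ within $O(t^4)$ of $(\bar T\cdot D_t)\boxtimes S$.
  Apply $D_{1/t}$ to the four copies of $\alg$.
  This preserves $\calY_4$.
  The error stays bounded, and it is $O(t)$ whenever one of the four arguments in $\alg$ equals $1$.
  So a subsequence converges to a form $Z \in \calY_4$ that agrees with $\bar T\boxtimes S$ whenever one of these arguments equals $1$.

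  Flatten $Z$ along $12|34$, using a basis of $\alg$ that contains $1$.
  Let $P$ be the rows where the second argument is $1$, and $Q$ the columns where the fourth argument is $1$.
  The submatrix $Z_{P,Q}$ is the Kronecker product of $G$ with the flattening of $S$.
  Its rank already attains the bound for $Z$.
  Therefore $Z = Z_{:,Q}\,Z_{P,Q}^\dagger\,Z_{P,:}$, where $\dagger$ is the pseudoinverse.
  All three factors are known, and multiplying them gives
  \[
    Z(a,b,c,e) = G(a*b,\,c*e)\,S \qquad \text{for } a,b,c,e \in \alg.
  \]
  In the same way, the flattening $23|41$ gives $Z(a,b,c,e) = G(b*c,\,e*a)\,S$.
  For arguments in $\ker\avg$, formula~\eqref{eq:star} yields
  \[
    G(a*b,\,c*e) = \tfrac12\tau(abce) - \tfrac14\tau(ab)\tau(ce).
  \]
  Comparing the two expressions, we get $\tau(ab)\tau(ce) = \tau(bc)\tau(ea)$.
  By~\eqref{eq:pq}, this is false for $(a,b,c,e) = (p,p,q,q)$.
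\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{th:main}]
  Proposition~\ref{prop:tree} gives the positive statements in (a) and (b), and in (c) for $d=2$ or $r=1$.
  Proposition~\ref{prop:ranktwo} and Theorem~\ref{th:conical} give the case $r=2$.

  For the negative statements, we place the curve~\eqref{eq:curve} in $\calX$ by a linear map.
  Suppose a proper parameterization were clean along the fiber above the point $t=0$.
  Then Lemma~\ref{lem:secant} and~\eqref{eq:midpoint} would put the midpoints within $O(t^4)$ of $\calX$.
  In each case, we give a linear map that sends $\calX$ into $\calY_3$ or $\calY_4$ and sends these midpoints to those of Lemma~\ref{lem:three} or~\ref{lem:four}.
  This is a contradiction.
  Throughout, forms on subspaces are extended by zero on complements.

  \emph{Border rank.}
  Use case (I) with $d$ arguments.
  Each $T_t$ has rank at most $r$.
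  The tensor $T_0$ is a sum of $s$ rank-one terms with independent factors, and a change of basis in each mode turns it into any other such sum.
  Restrict the first three arguments to $\alg$ and set the others to $1$.
  This maps $\calX$ into $\calY_3$.

  \emph{Crossing flattenings.}
  Use case (I) with $s = \lambda_1 = 1$ and $d$ arguments.
  All flattenings of $T_t$ have rank at most $r$.
  If $I|I^c$ and $J|J^c$ cross, pick one mode in each of $I\setminus J$, $I\cap J$, $J\setminus I$ and $I^c\cap J^c$, in this order.
  Restrict these four arguments to $\alg$ and set the others to $1$.
  This maps $\calX$ into $\calY_4$, with $W_i = \R$ and $S = 1$.

  \emph{Graphs with a cycle of length at least four.}
  Use case (II).
  Choose four vertices of the cycle in cyclic order.
  Partition all vertices into four groups, so that group $j$ meets the cycle in an arc that contains the $j$th chosen vertex.
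  Build a network as follows.
  At the $j$th chosen vertex, the free index carries an argument $a_j \in \alg$, and we put the matrix $D_ta_j$ between the two cycle edges.
  At the other vertices of the cycle, we put the identity between them.
  Every edge outside the cycle is passed on to the free index at both of its endpoints.
  The dimensions $n_i \ge \chi^{\deg i}$ allow this.

  Up to the factor $\chi$, the grouped tensor is $T_t\boxtimes S$, where $S$ is a product of one identity matrix for each edge outside the cycle.
  Each of the cuts $12|34$ and $23|41$ severs two edges of the cycle and some number $h$ of other edges.
  Along that cut, $S$ has rank $\chi^h$, and every tensor in $\calX$ has rank at most $\chi^{2+h}$.
  So restricting to the subspaces in use and grouping the modes maps $\calX$ into $\calY_4$.

  \emph{Graphs whose cycles are all triangles.}
  Use case (II) on one triangle.
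  The product of $T_t$ with a fixed unit vector at each other vertex is a network.
  Deleting the edges of the triangle leaves its vertices in three different components, as otherwise there would be a longer cycle.
  So contracting all other modes with those unit vectors turns any network into a network on the triangle.
  After restriction to $\alg$, this maps $\calX$ into $\calY_3$.
  This also holds for the Zariski closure, because $\calY_3$ is a complex algebraic variety.
\end{proof}

For border rank, the negative argument only used that $\calX$ contains the curve and has border rank at most $r$.
The curve consists of symmetric tensors of real rank at most $r$.
So the negative statement also holds for the Euclidean closure of the tensors of real rank at most $r$, and for its symmetric analogue.

\subsection{Two-layer networks}

Let $L^2$ be the space of square-integrable functions of a standard Gaussian vector in $\R^n$.
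A network of width $r$ is a function $\sum_{j \le r}\lambda_j\sigma(\langle w_j,\cdot\rangle)$.
Lemmas~\ref{lem:gap} and~\ref{lem:secant} and Theorem~\ref{th:local}(b) hold with $\calE = L^2$ and $\calX = \varphi(\calM)$, with the same proofs.

\begin{corollary}\label{cor:networks}
  Let $\sigma$ be $\mathrm{C}^2$, with $\sigma''$ of polynomial growth, and not a polynomial of degree at most two.
  Let $x$ be a network of width $s \ge 1$ with nonzero weights $\lambda_j$ and linearly independent unit vectors $w_j$.
  Let $s+2 \le r \le n$.
  Let $\varphi \colon \calM \to L^2$ be smooth, with values in the closure of the networks of width $r$.
  Suppose the image of some compact set contains all networks of width $r$ with inner weights of norm at most $2$ and outer weights of size at most $\max_j|\lambda_j|$.
  Then $\varphi$ fails to be clean at some point above $x$.
  In particular, Theorem~\ref{th:local}(b) applies to the population loss $\frac12\|\varphi - x\|^2$.
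\end{corollary}
\begin{proof}
  Choose $d \ge 3$ such that the $d$th Hermite coefficient of $\sigma$ is nonzero.
  Taking the $d$th Hermite tensor of a function is a continuous linear map on $L^2$.
  It sends $\sigma(\langle w,\cdot\rangle)$ to $c(\|w\|)\,w^{\otimes d}$, where $c$ is continuous near $1$ and $c(1) \ne 0$.
  So it sends $\varphi(\calM)$ to tensors of border rank at most $r$.

  Let $k = r-s+1$.
  Let $u_1,\dots,u_k$ be unit vectors, orthogonal to all $w_j$, that form a regular simplex centered at $0$.
  Define $x_t$ by replacing the last neuron of $x$ with $\frac{\lambda_s}{k}\sum_i\sigma(\langle w_s+tu_i,\cdot\rangle)$.
  Then $\|x_t - x\| = O(t^2)$.

  Identify the span of the $w_j$ and the $u_i$ with $\R^r$ through inner products with $w_1,\dots,w_{s-1}$ and $w_s+u_1,\dots,w_s+u_k$.
  Restrict Hermite tensors to this span, and set all arguments but three to $1 \in \alg$.
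  The image of $x_t$ is the form $T_t$ of case (I), with weights $\lambda_jc(1)$ for $j<s$ and last weight $\lambda_sc(\sqrt{1+t^2})$.
  So the image of $(x+x_t)/2$ is $T\cdot D_t$, where $T$ tends, as $t \to 0$, to the form $\bar T$ with weights $\lambda_jc(1)$.
  By Lemma~\ref{lem:three}, the midpoint is at distance at least of order $t^3$ from $\varphi(\calM)$.
  If $\varphi$ were clean along $\varphi^{-1}(x)$, Lemma~\ref{lem:secant} would bound that distance by $O(t^4)$.
\end{proof}

\section{Perspectives}

Several questions remain open.
\begin{itemize}
\item Our necessary condition and our constructions decide the families in Theorem~\ref{th:main}, but we have no characterization for arbitrary semialgebraic sets.
  Being locally conical is not necessary: the union of two tangent parabolas is cleanly parameterized by two lines.
\item The lower bound of Theorem~\ref{th:local}(b) concerns the worst initial point near the fiber.
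  Individual trajectories may still converge linearly, at rates that are not bounded away from zero.
  How rare can slow trajectories be made by a good parameterization of the CP format?
\item For networks with loops we assumed a uniform bond dimension and large modes.
  Some assumption on the modes is needed, since a network with small modes can fill the whole space.
  We do not know where the transition occurs.
\item For the formats on the negative side, a uniform linear rate requires giving up properness, smoothness or condition~\eqref{eq:decrease}.
  Preconditioners that degenerate at the solution~\citep{ZFZ} and long steps~\citep{DDJ} are natural candidates.
\end{itemize}

\end{document}
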